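# Differentiating the Triangle Inequality: A Short Proof that Deep and Wide Norms are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Norms and Wide Norms are neural architectures that satisfy the triangle inequality by construction. Their main guarantee, due to Pitis et al. (2020), is that they approximate every asymmetric semi-norm on $\mathbb{R}^n$. The known proofs of this and related results rest on supporting hyperplanes. We give a self-contained proof by calculus: average the triangle inequality, apply the mean value theorem, and keep one gradient from each cell of a grid. The proof never invokes convexity, and it yields a global error bound and an explicit network size. We also correct the statement in one respect. Asymmetrized Wide Norms with Mahalanobis components need a linear embedding in front of them, and we determine exactly what they can approximate without one.

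## 1 Introduction

An architecture that enforces the triangle inequality should exclude as few valid distances as possible. Pitis et al. (2020) introduced two such architectures, Deep Norms and Wide Norms. Their Theorem 2 states that both are dense in the asymmetric semi-norms on $\mathbb{R}^n$.

The usual argument has two stages. First, a semi-norm is convex, so the supporting hyperplane theorem provides a linear minorant touching it at any given point. Second, a compactness argument selects finitely many minorants, which Pitis et al. do through a semilattice Stone–Weierstrass lemma. The first stage contains the difficulty and is normally quoted. Proving it takes either a Hahn–Banach induction on the dimension or a separation argument.

Can the weights of the network be read off from the triangle inequality directly?

They can. Our contributions are (1) a short proof of the theorem that uses neither stage, (2) a similar proof of the companion theorem for Input Convex Neural Networks, and (3) a counterexample to the narrowest reading of the Wide Norm claim, with a description of what holds in its place. The proof of the main theorem is Lemma 1 and the paragraphs following Theorem 1. It quotes only two facts from calculus: differentiation under the integral sign and the mean value theorem.

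## 2 Approximating Norms

### 2.1 Preliminaries

Following the labels of Pitis et al., let $\mathcal{N}$ be the family of **asymmetric semi-norms**. These are the functions $f:\mathbb{R}^n\to[0,\infty)$ such that, for all $x,y$ and all $t\ge 0$:

**N2** (Positive homogeneity). $f(tx)=tf(x)$.

**N3** (Triangle inequality). $f(x+y)\le f(x)+f(y)$.

We do not assume definiteness (**N1**) or symmetry (**N4**). A family is **dense** in $\mathcal{N}$ if it approximates each member uniformly on compact sets. We write $e_i$ for the standard basis vectors, $::$ for concatenation, and $\mathrm{relu}(s)=\max(s,0)$, applied element-wise to vectors.

### 2.2 Deep Norms

A **Deep Norm** is the scalar output $h_k$ of a recursion

$$h_0=0,\qquad h_i=g_i(W_i^+h_{i-1}+U_ix),\qquad i=1,\dots,k.$$

The matrices $W_i^+$ are non-negative, the $U_i$ are arbitrary, and the last activation $g_k$ is non-negative. We use $g_k=\mathrm{relu}$. In all other layers we use the pairwise activation

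$$\mathrm{maxrelu}(s,t)=\big[\max(s,t),\ \alpha\,\mathrm{relu}(s)+\beta\,\mathrm{relu}(t)\big],\qquad \alpha,\beta\ge0 .$$

Allowing biases and a linear output layer gives a **Max Input Convex Neural Network (MICNN)**, a variant of the ICNN of Amos et al. (2017).

### 2.3 Wide Norms

A **Wide Norm** combines finitely many asymmetric semi-norms $c_j$, its components, by MaxMean:

$$w=\lambda\max_j c_j+(1-\lambda)\operatorname{mean}_j c_j,\qquad 0\le\lambda\le1 .$$

Pitis et al. first allow arbitrary components. They then specialize to Mahalanobis components, which are either symmetric or asymmetrized:

$$\textbf{(S)}\ \ c(x)=\|Wx\|_2,\qquad\qquad \textbf{(A)}\ \ c(x)=\|DU\,\mathrm{relu}(x::-x)\|_2 .$$

Here $W$ is arbitrary, $D$ is diagonal and $U$ is non-negative. We call a Wide Norm built from such components **raw**. If $w$ is a raw Wide Norm on $\mathbb{R}^m$ and $E\in\mathbb{R}^{m\times n}$, we call $x\mapsto w(Ex)$ **embedded**. This is the linear case of the Siamese construction that Pitis et al. use to model metrics.

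We prove density for embedded Wide Norms. These are Wide Norms in the general sense, so density follows for the general family too. For raw Wide Norms the density claim is false (Subsection 2.5).

### 2.4 Universal Approximation of Norms and Convex Functions

The idea is that the triangle inequality survives averaging, and that its derivative is a linear inequality.

**Lemma 1** (Gradients of an average). *Let $f\in\mathcal{N}$, $\delta>0$ and $L=\max_{i,\pm} f(\pm e_i)$. There are $a_1,\dots,a_m\in\mathbb{R}^n$, with $m\le(1+2L/\delta)^n$, such that*

$$f(x)-\delta\|x\|_1\ \le\ \max_j\,a_j\cdot x\ \le\ f(x)\qquad\text{for all }x\in\mathbb{R}^n .$$

*Proof.* By **N2** and **N3**, $|f(x)-f(y)|\le L\|x-y\|_1$, so $f$ is continuous. Let $Z$ be a random vector with a compactly supported $C^1$ density $\rho$, and put

$$F(y)=\mathbb{E}f(y+Z)=\int f(z)\,\rho(z-y)\,dz .$$

Then $F$ is $C^1$, because derivatives fall on $\rho$. For $t>0$, take expectations in the triangle inequalities $f(y+tx+Z)\le f(y+Z)+tf(x)$ and $tf(x)\le f(tx+Z)+f(-Z)$. With $C=\mathbb{E}[f(Z)+f(-Z)]$, this gives

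$$\frac{F(y+tx)-F(y)}{t}\le f(x),\qquad\qquad \frac{F(tx)-F(0)}{t}\ge f(x)-\frac Ct .$$

On the left, let $t\to0$ to get $\nabla F(y)\cdot x\le f(x)$ for every $y$. On the right, the quotient equals $\nabla F(y)\cdot x$ for some $y$, by the mean value theorem. Letting $t\to\infty$ there, we conclude that

$$f(x)=\sup_y\ \nabla F(y)\cdot x . \tag{1}$$

Taking $x=\pm e_i$ shows that all the gradients lie in $[-L,L]^n$. Cover this box by at most $(1+2L/\delta)^n$ cubes of side $\delta$, and keep one gradient from each cube that contains any. Discarding the others lowers the supremum in (1) by at most $\delta\|x\|_1$. ∎

It remains to write this maximum as a network.

**Theorem 1** (Universality of Deep Norms and Wide Norms). *Deep Norms using MaxReLU, and embedded Wide Norms using MaxMean, are dense in $\mathcal{N}$. More precisely, for every $f\in\mathcal{N}$ and $\delta>0$ there is a function $g$ in both families with*

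$$f(x)-\delta\|x\|_1\le g(x)\le f(x)\qquad\text{for all }x\in\mathbb{R}^n. \tag{2}$$

*If $f$ is symmetric, some raw Wide Norm with components of type **(S)** also satisfies (2).*

*Proof.* Take $a_1,\dots,a_m$ from Lemma 1 and put $g(x)=\max_j\mathrm{relu}(a_j\cdot x)$. Since $f\ge0$, (2) holds. Repeating vectors if necessary, assume $m=2^d$ with $d\ge1$. Let $E$ be the matrix with rows $a_j$.

*Deep Norm.* Set $U_1=E$ and $U_i=0$ for $i>1$. For $i>1$, let $W_i^+$ be the 0–1 matrix that selects the first output of each MaxReLU in the previous layer. Each MaxReLU layer replaces a list of numbers by its pairwise maxima, so $d$ layers produce $\max_j a_j\cdot x$. The output ReLU then gives $g$.

*Wide Norm.* Use the embedding $E$ and $\lambda=1$. Let the $j$-th component be of type **(A)**, with $D=1$ and $U$ the single row that selects coordinate $j$. Its value at $Ex$ is $\mathrm{relu}(a_j\cdot x)$, so the network computes $g$.

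If $f$ is symmetric, then $-a_j\cdot x\le f(-x)=f(x)$. Hence $\max_j|a_j\cdot x|$ also satisfies (2), and each $|a_j\cdot x|$ is of type **(S)**. ∎

Thus the Wide Norm needs at most $(1+2L/\delta)^n$ components, and the depth of the Deep Norm is logarithmic in this number. By (2), the induced quasi-metrics $f(y-x)$ and $g(y-x)$ differ by at most $\delta\|y-x\|_1$ everywhere.

Averaging and selecting also prove the companion result, Theorem 1 of Pitis et al. The proof is in Appendix A.

**Theorem 2** (Universality of MICNNs). *Every convex $f:\mathbb{R}^n\to\mathbb{R}$ can be approximated uniformly on compact sets by MICNNs.*

### 2.5 Wide Norms without an Embedding

The original proof asserts that both architectures contain every linear function through the origin. Both are non-negative, so the assertion needed is that they contain $\mathrm{relu}(a\cdot x)$. Deep Norms and embedded Wide Norms do. Raw Wide Norms in general cannot even approximate it. The next two propositions are proved in Appendix A and are not used in Theorem 1.

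**Proposition 1.** *Let $n\ge2$. Every raw Wide Norm, with any mixture of component types, differs from the asymmetric semi-norm $\mathrm{relu}(x_1-x_2)$ by at least $1/3$ at one of the points $e_1$, $-e_1$, $e_1+e_2$.*

For $I\subseteq\{1,\dots,n\}$, let $x_I$ be $x$ with its coordinates outside $I$ set to zero. Call $f$ **orthant-monotonic** if $f(x_I)\le f(x)$ for all $x$ and $I$ (cf. Gries, 1967).

**Proposition 2.** *A function $f\in\mathcal{N}$ can be approximated uniformly on compact sets by raw Wide Norms with components of type **(A)** if and only if it is orthant-monotonic.*

| Architecture | Members of $\mathcal{N}$ that it approximates |
|---|---|
| Deep Norm | all |
| Wide Norm, general or embedded | all |
| Raw Wide Norm, type **(S)** | exactly the symmetric ones |
| Raw Wide Norm, type **(A)** | exactly the orthant-monotonic ones |

**Table 1:** Approximation power of each architecture.

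This is consistent with the two-dimensional experiments of Pitis et al., in which asymmetrized Wide Norms fit asymmetric targets less well than Deep Norms.

## 3 Discussion and Other Related Work

That a sublinear function is a supremum of linear functions is classical, as is the approximation of convex bodies by polytopes (Schneider, 2014, Sections 1.7 and 1.8). Our contribution to Lemma 1 is its derivation. The tree of pairwise maxima in Theorem 1 is that of Pitis et al.

Recent universality proofs are brief because they quote this theory. The closest is Lemma 1 of Gowda et al. (2026), which combines homogeneity with a result of Huang et al. (2021) on maxima of supporting hyperplanes. Martinet (2026) starts from polytope approximation. Unser and Ducotterd (2025) treat symmetric norms using the theorem of Bronshteyn and Ivanov (1975), which gives a better size bound than ours. For ReLU ICNNs, Chen et al. (2018) start from approximation by maxima of affine functions.

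The fair comparison is therefore with these arguments written out in full. One route to a supporting hyperplane proves a one-step extension lemma and inducts on the dimension. Another projects onto the closed convex epigraph and passes to a limit of normal vectors (see, e.g., Chewi, 2026). It must then check that the hyperplane is non-vertical and contains the origin. After either route, finitely many hyperplanes must still be selected. Lemma 1 needs no extension, projection or separation. Both halves of (1) come from difference quotients of one function, with $t\to0$ for one half and $t\to\infty$ for the other. Semi-norms that vanish in some directions need no special treatment. The cost is one integral, which ties the argument to finite dimensions.

The ingredients have precedents. Gradients of smoothed functions are a standard substitute for subgradients (Ermoliev et al., 1995; Duchi et al., 2012; Nesterov and Spokoiny, 2017). Berthet et al. (2020) study the gradient map of a smoothed support function, with the convex set given in advance. Producing a linear minorant by averaging over translations is also the idea behind the fixed-point proof of the Hahn–Banach theorem (Kakutani, 1938). We do not know of a source that derives (1) as above, although so elementary an argument may be folklore.

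Finally, Liu et al. (2023) use a maximum of rectified latent coordinates to model quasi-metrics. Wang and Isola (2022) reduce to that model to show that Deep Norms and Wide Norms approximate continuous quasi-metrics on compact spaces. Our Wide Norm has the same form. Their encoder is non-linear, so the resulting distance need not be induced by a semi-norm on the input space, and their result does not give Theorem 1.

## 4 Conclusion

The universality of Deep Norms and Wide Norms follows from averaging the triangle inequality and differentiating it. Finitely many gradients of the average supply the weights of both networks. For asymmetrized Mahalanobis Wide Norms, a linear embedding suffices for universality and cannot be omitted.

## References

- B. Amos, L. Xu and J. Z. Kolter. Input convex neural networks. *ICML*, 2017.
- Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert and F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
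- E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.
- Y. Chen, Y. Shi and B. Zhang. Optimal control via neural networks: a convex approach. arXiv:1805.11835, 2018.
- S. Chewi. Lectures on optimization. arXiv:2605.07006, 2026.
- J. C. Duchi, P. L. Bartlett and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22, 2012.
- Y. M. Ermoliev, V. I. Norkin and R. J.-B. Wets. The minimization of semicontinuous functions: mollifier subgradients. *SIAM J. Control Optim.* 33, 1995.
- M. S. Gowda, S. Pranav, S. Chaudhari and J. M. F. Moura. Learning gradients of homogeneous functions. arXiv:2611.01530, 2026.
- D. Gries. Characterizations of certain classes of norms. *Numer. Math.* 10, 1967.
- C.-W. Huang, R. T. Q. Chen, C. Tsirigotis and A. Courville. Convex potential flows. *ICLR*, 2021. arXiv:2012.05942.
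- S. Kakutani. Two fixed-point theorems concerning bicompact convex sets. *Proc. Imp. Acad. Tokyo* 14, 1938.
- B. Liu, Y. Feng, Q. Liu and P. Stone. Metric residual networks for sample efficient goal-conditioned reinforcement learning. *AAAI*, 2023.
- E. Martinet. Parametrizing convex sets using sublinear neural networks. arXiv:2605.03520, 2026.
- Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17, 2017.
- S. Pitis, H. Chan, K. Jamali and J. Ba. An inductive bias for distances: neural nets that respect the triangle inequality. *ICLR*, 2020. arXiv:2002.05825.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
- M. Unser and S. Ducotterd. Universal architectures for the learning of polyhedral norms and convex regularizers. arXiv:2503.19190, 2025.
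- T. Wang and P. Isola. Improved representation of asymmetrical distances with interval quasimetric embeddings. arXiv:2211.15120, 2022.

## Appendix A: Proofs

**Theorem 2.** *Every convex $f:\mathbb{R}^n\to\mathbb{R}$ can be approximated uniformly on compact sets by MICNNs.*

*Proof.* Fix a non-empty compact set $K$ and $\varepsilon>0$. A finite convex function on $\mathbb{R}^n$ is continuous (Rockafellar, 1970, Corollary 10.1.1). So, with $Z$ as in Lemma 1 and $\sigma>0$ small, $F(y)=\mathbb{E}f(y+\sigma Z)$ is convex, $C^1$, and within $\varepsilon$ of $f$ on $K$.

Letting $t\downarrow0$ in $[F(y+t(x-y))-F(y)]/t\le F(x)-F(y)$ gives

$$T_y(x):=F(y)+\nabla F(y)\cdot(x-y)\le F(x),$$

with equality at $x=y$. For $y\in K$, the coefficient vectors of the affine maps $T_y$ form a bounded subset of $\mathbb{R}^{n+1}$. Keep one from each occupied cube of a grid of side $\delta$. At each $x\in K$, the maximum of the finitely many retained maps is within $\delta(1+\|x\|_1)$ of $F(x)$. This is less than $\varepsilon$ on $K$ when $\delta$ is small. The tree in Theorem 1 computes this maximum, once we add biases to its first layer and omit the output ReLU. ∎

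**Proposition 1.** *For $n\ge2$, every raw Wide Norm differs from $\mathrm{relu}(x_1-x_2)$ by at least $1/3$ at one of $e_1$, $-e_1$, $e_1+e_2$.*

*Proof.* We have $0\le\mathrm{relu}(x_I::-x_I)\le\mathrm{relu}(x::-x)$ element-wise. Since $U$ is non-negative and $D$ is diagonal, components of type **(A)** are orthant-monotonic. In particular, they satisfy $c(e_1)\le c(e_1+e_2)$. Components of type **(S)** satisfy $c(e_1)=c(-e_1)$. Both types are non-negative, so both satisfy

$$c(e_1)\le c(-e_1)+c(e_1+e_2).$$

Maxima and non-negative linear combinations preserve this inequality, so it holds for every raw Wide Norm. The target takes the values $1,0,0$ at the three points. An error of at most $\varepsilon$ at each therefore forces $1-\varepsilon\le2\varepsilon$. ∎

**Proposition 2.** *Raw Wide Norms of type **(A)** approximate $f\in\mathcal{N}$ if and only if $f$ is orthant-monotonic.*

*Proof.* Components of type **(A)** are orthant-monotonic, as shown above, and the property passes to MaxMean combinations and to limits.

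Conversely, let $f$ be orthant-monotonic. For each vector $a=a_j$ of Lemma 1, define

$$c_a(x)=\mathrm{relu}(a::-a)\cdot\mathrm{relu}(x::-x)=\sum_{i=1}^n\mathrm{relu}\big((a)_i\,x_i\big).$$

This is a component of type **(A)** in which $D=1$ and $U$ has one row. With $I=\{i:(a)_ix_i>0\}$,

$$a\cdot x\le c_a(x)=a\cdot x_I\le f(x_I)\le f(x).$$

Hence the raw Wide Norm $\max_j c_{a_j}$ satisfies (2). ∎
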